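# Assessing Fairness Beyond Complete Cases: Optimal Uniform Bounds under Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Long (2021) bounded the error of estimating the accuracy parity gap, over a VC class of predictors, from weighted complete cases. Up to constants, their bound and its known refinements decay no faster than $\sqrt{d/n}$, where $d$ is the VC dimension and $n$ is the number of complete cases. We show that incomplete cases can break this barrier uniformly over the class. Our estimator always matches the standard sharp complete-case bound. If each single predictor can be assessed from one possibly incomplete case with small variance, the dependence on $n$ improves to $d/n$, up to an explicit logarithm. A lower bound for all estimators matches the stochastic terms of our bound in every parameter, logarithm included. For decision trees with $L$ leaves and $p$ features, each observed independently with probability $q\ge1/2$, complete cases are not needed at all. Missingness then inflates the optimal sample size by $L^{\log_2(1/q)}$, against $q^{-p}$ for any complete-case method.

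## 1 Introduction

The fairness of a prediction model is often assessed on records with missing entries. A common remedy keeps the complete cases and re-weights them toward the target population. Zhang and Long [1] analyzed this approach for the accuracy parity gap. Their main theorem has two terms for each sensitive group. One is a total variation distance caused by misspecified weights. The other is a stochastic term of order at least $\sqrt{Dd\log(n/D)/n}$, where $D$ is the second moment of the weights. They name the restriction to complete cases as a limitation. It is a serious one, since the fraction of complete cases can be exponentially small in the number of features.

Several lines of work bear on this problem. Cortes, Mansour and Mohri [2] gave second-moment bounds for importance weighting. Chaining [3, 4, 5] combined with weight clipping [6] improves the stochastic term to $\sqrt{Dd/n}$. We take this as the benchmark and do not claim it as new.

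Incomplete cases are exploited by augmented weighting [7] and by recent efficiency theory [8, 9], which concern a fixed target of estimation. Choudhury et al. [10] improve on complete-case analysis for a well-specified logistic model. Lossy population recovery [11, 12] estimates probabilities of single strings, or conjunctions, under independent erasures. Learning under erasures is also the subject of the recent preprint [13], with which we have not made a detailed comparison. Closest to our construction is work in differential privacy [14, 15], where a small public sample supplies a cover of a VC class. We give that role to the complete cases.

**Our contributions:** First, Theorem 1 gives a uniform bound that uses all cases. Up to a constant factor it is never worse than the benchmark, hence than Theorem 1 of [1]. It can reduce the number of complete cases needed for accuracy $\varepsilon$ from $d/\varepsilon^2$ to $d\log(1/\varepsilon)/\varepsilon$. Second, Theorem 2 shows that its stochastic terms cannot be improved by any estimator. Third, Theorem 3 gives the minimax rate for decision trees, where the gain over complete-case analysis is exponential.

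## 2 Problem Formulation

### 2.1 Preliminaries on missing data

A case is $z=(x,y)$ with $y\in[0,1]$, together with an observed sensitive attribute $A\in\{0,1\}$. We condition on the attributes. Group $a$ consists of $N_a\ge2$ i.i.d. cases, each with its own missingness pattern, and $n_a$ of them are complete. The law of $z$ in the group is $\mathcal D_{T_a}$, and its law given completeness is $\mathcal D_{S_a}$. The mechanism may be missing completely at random (MCAR), at random (MAR), or not at random (MNAR).

As in [1], we are given fixed weights $\omega\ge0$ with $\mathbb E_{S_a}\omega=1$. Let $B_a\le\infty$ and $D_a<\infty$ be known bounds on $\sup\omega$ and $\mathbb E_{S_a}\omega^2$ in group $a$. Put
$$\tau_a=d_{\rm TV}(\mathcal D_{T_a},\omega\mathcal D_{S_a}).$$
This vanishes for the true weights $d\mathcal D_{T_a}/d\mathcal D_{S_a}$.

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$, $\gtrsim$ hide such constants. We write $\operatorname{Log}u=\log(e\max\{u,1\})$. For a failure probability $\delta\in(0,1)$ we set $t=\log(14/\delta)$.

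### 2.2 Fairness estimand

Let $\mathcal H$ be a class of $[0,1]$-valued predictors with VC dimension (pseudo-dimension in regression) at most $d$, where $d\ge1$. To avoid measurability issues we take $\mathcal H$ countable. Write $\ell_g(z)=|g(x)-y|$ and $\mathcal E_a(g)=\mathbb E_{T_a}\ell_g$.

**Definition 1 (Accuracy parity gap [1]).** $\Delta_T(g)=|\mathcal E_0(g)-\mathcal E_1(g)|$.

### 2.3 Fairness estimator

We measure the value of incomplete cases one predictor at a time.

**Definition 2 (Scores).** Fixed functions $h_g$, $g\in\mathcal H$, of the observed part of one case are *$(b_a,V_a)$-scores* for group $a$ if, in that group,
$$|\mathbb Eh_g-\mathcal E_a(g)|\le b_a,\qquad \operatorname{Var}h_g\le V_a\qquad\text{for all }g\in\mathcal H.$$

We assume no boundedness of $h_g$ and no regularity of the map $g\mapsto h_g$. If a case is complete with probability $\pi$, inverse probability weighting with the true weights is an unbiased score with $V_a=D_a/\pi$. Augmented weighting [7] gives other scores. Section 4 gives scores whose variance is exponentially smaller than $D_a/\pi$.

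We construct the estimator in each group separately and drop the index $a$.

1. **Interval.** Let $I(g)$ be the interval of radius $C_0\sqrt{D(d+t)/n}$ centered at the complete-case average of $\min\{\omega,\sqrt{Dn/(d+t)}\}\,\ell_g$. The constant $C_0$ is universal.

2. **Cover.** Split the cases into two fixed halves. Take the half with more complete cases, say $m$, and let $P_m$ be their empirical law. Set
$$\eta=\min\Big\{1,\ \max\Big\{\frac{Vm}{DN},\frac{B^2d}{Dm}\Big\}\Big\}.$$
Choose a maximal $G\subset\mathcal H$ whose distinct members satisfy $P_m(\omega^2|g-g'|)>\eta P_m\omega^2$. For each $g\in\mathcal H$ fix $\bar g\in G$ with $P_m(\omega^2|g-\bar g|)\le\eta P_m\omega^2$.

3. **Scores.** Divide the other half into $K=\lceil8(\log|G|+t)\rceil$ equal blocks, discarding any remainder. For $g\in G$, let $\hat\mu(g)$ be the median of the block means of $h_g$. If there are fewer than $K$ cases, set $\hat\mu=0$.

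4. **Correction.** Project $\hat\mu(\bar g)+P_m\,\omega(\ell_g-\ell_{\bar g})$ onto $I(g)$, and then onto $[0,1]$. Call the result $\tilde{\mathcal E}(g)$.

If no scores are available ($V=\infty$), or if $B=\infty$, we use the center of $I(g)$ instead.

**Definition 3 (Fairness estimator from all cases).** $\tilde\Delta(g)=|\tilde{\mathcal E}_0(g)-\tilde{\mathcal E}_1(g)|$.

## 3 Main Results

### 3.1 An upper bound

For $V_a>0$, define
$$\Lambda_a=\operatorname{Log}\min\Big\{\frac{D_aN_a}{V_an_a},\ \frac{D_an_a}{B_a^2d}\Big\},\qquad k_a=d\Lambda_a+t.\tag{1}$$

**Theorem 1.** *Under any missing data mechanism, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal H}|\tilde\Delta(g)-\Delta_T(g)|\le\sum_{a\in\{0,1\}}\left[\tau_a+\min\left\{C\sqrt{\frac{D_a(d+t)}{n_a}},\ \ \tau_a+b_a+C\sqrt{\frac{V_ak_a}{N_a}}+C\frac{B_ak_a}{n_a}\right\}\right].\tag{2}$$
*The first entry of the minimum is valid even if the scores violate Definition 2.*

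The proof is in Appendix A.

**Remark 1.** The stochastic term in Theorem 1 of [1] is
$$\sqrt{\frac{BC_d}{n\,[(1+D/B)\log(1+B/D)-1]}},\qquad\text{where } C_d\gtrsim d\log(n/D)+t,$$
under the condition $D\le n/8$. The bracket is at most $B/(2D)$, so this term is at least $\sqrt{2DC_d/n}$. The first entry of (2) is the benchmark, which removes the logarithm and needs no bound on the weights. The second entry is the new part.

**Remark 2.** Under MCAR with unbiased scores we have $B=D=1$ and $\tau=b=0$. The error in a group is then of order at most
$$\sqrt{\frac{Vk}{N}}+\frac kn,\qquad k=d\operatorname{Log}\min\Big\{\frac N{Vn},\frac nd\Big\}+t.$$
This is of smaller order than $\sqrt{(d+t)/n}$ whenever $Vn/N\to0$ and $n/(d+t)\to\infty$.

**Remark 3.** A cover alone, used as in [14, 15], leaves a factor $\log n$ in the leading term. The correction in Step 4 permits a much coarser cover, so that $\Lambda$ stays bounded as $N\to\infty$ in a fixed problem.

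### 3.2 A lower bound

**Theorem 2.** *Let $d,N\ge1$, $V\ge1$, $0<\pi\le1/2$ and $\delta\le1/16$. Suppose $2\le D\le B<\infty$ or $D=B=1$. Put $n=N\pi$ and define $k$ by (1). There are a class $\mathcal H$ of classifiers of VC dimension at most $d$, a known MAR mechanism (MCAR if $D=B=1$), and a family of data distributions with the following properties.*

*(i) Group $0$ has $N$ cases, each complete with probability $\pi$. Throughout the family, its true weights are one fixed function obeying the bounds $B$ and $D$, and one fixed set of functions are $(0,V)$-scores.*

*(ii) For every estimator $\hat\Delta$, there is a member of the family under which, with probability at least $\delta$,*
$$\sup_{g\in\mathcal H}|\hat\Delta(g)-\Delta_T(g)|\ge c\min\left\{1,\ \sqrt{\frac{D(d+t)}n},\ \sqrt{\frac{Vk}N}+\frac{Bk}n\right\}.\tag{3}$$

The proof is in Appendix B.

**Remark 4.** If $N\pi\ge Ct$, the number of complete cases is within a factor $2$ of $N\pi$ with probability at least $1-\delta$. Otherwise (3) is a constant. The same construction applies to group $1$. So for true weights and unbiased scores, (2) is the minimax rate, and both arguments of the logarithm in (1) are needed.

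**Remark 5.** Theorem 2 of [1] concerns one estimator and one predictor, and holds with probability $7/1440$. Our bound holds for all estimators and every $\delta\le1/16$. On the other hand, it is a worst-case statement, while theirs applies to each distribution satisfying its conditions.

## 4 Decision Trees

The term $Bk/n$ is necessary for general classes. For trees it can be removed.

Let $z=(x_1,\dots,x_p,y)$. Suppose that, given $z$ and $A$, the coordinates are observed independently, the $j$-th with probability $q_j\ge q$, where $q\ge1/2$ is known. We allow either of two settings.

- **(K)** Each $q_j$ is a known function of $z_j$, $A$ and any always-observed coordinates. This includes MAR and MNAR mechanisms.
- **(U)** The $q_j$ are unknown constants within each group.

A *split* tests whether one coordinate lies in a given set. A tree may split on the same coordinate repeatedly. Put $\alpha=\log_2(1/q)\in[0,1]$.

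**Proposition 1.** *Under (K), let $f(z)\in[-1,1]$ be computed by a binary tree with $L$ leaves and any depth. There is a function $h$ of the observed case such that, for every $z$,*
$$\mathbb E[h\mid z]=f(z),\qquad\mathbb E[h^2\mid z]\le L^{\alpha}.$$

The bound is exact when $L=2^\kappa$ and all $q_j=q$. To see this, let $f$ be the $\pm1$ parity of $\kappa$ uniform bits. Cases missing one of these bits contribute nothing to $\mathbb E[fh]=1$. Cauchy–Schwarz then gives $\mathbb Eh^2\ge q^{-\kappa}=L^\alpha$.

Let $\mathcal T$ be the class of trees with at most $L$ leaves, labelled $0$ or $1$, whose splits come from a fixed list of $s\ge2$ splits on the features.

**Theorem 3.** *Let $y\in\{0,1\}$.*

*(a) Under (K) or (U), there is an estimator $\hat\Delta$ such that, for every data distribution, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal T}|\hat\Delta(g)-\Delta_T(g)|\le C\sum_{a\in\{0,1\}}\sqrt{\frac{L^{\alpha}(L\log s+t)}{N_a}}.$$

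*(b) Let the features be binary, with one split per feature. Suppose $L\ge4$, $p\ge L^2$, $\delta\le1/16$, and each feature is observed with probability $q$. For every estimator, some distribution makes its uniform error over $\mathcal T$ at least*
$$c\min\left\{1,\sqrt{\frac{L^{\alpha}(L\log p+t)}{N_0}}\right\}$$
*with probability at least $\delta$. For estimators that use only complete cases, the same holds with $q^{-p}$ in place of $L^\alpha$.*

Proposition 1 and Theorem 3 are proved in Appendix C.

**Remark 6.** Part (a) needs no weights and has no total variation term. For $q=0.9$ and $L=1024$, the factor $L^\alpha$ is below $3$. With $p=200$ features, the fraction of complete cases is below $10^{-9}$.

**Remark 7.** For binary $y$, the risk $\mathcal E_a(g)$ is affine in $g$. Extending the risk estimates linearly therefore gives part (a) for all convex combinations of trees in $\mathcal T$. This covers forests that average any number of trees with leaf values in $[0,1]$.

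## 5 Discussions

Uniform fairness assessment has two costs. One is the cost of assessing a single predictor, to which all cases contribute. The other is the cost of finding which predictors are nearly equivalent on the population. Complete cases can pay the second cost at a nearly linear rate, and for trees it disappears.

There are limitations. The gain in Theorem 1 requires good scores, and constructing them takes some knowledge of the mechanism. Theorem 2 shows optimality over all problems with given parameters, not for each individual class. We do not address computation. We also leave trees with $q<1/2$ open; in that range the dimension-free rate is slower than $N^{-1/2}$ already for conjunctions [12].

## Appendix A. Proof of Theorem 1

Auxiliary notation is local to each appendix. We use three standard facts.

**(F1) Packing [3].** For any probability $Q$ and $\eta\in(0,1]$, a subset of $\mathcal H$ with pairwise $L^1(Q)$ distances above $\eta$ has size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.

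**(F2) Maximal inequality ([4, Corollary 5.1] combined with [5]).** Let $\mathcal F$ be a separable class with $|f|\le F\le U$. Suppose its $L^2(Q)$ covering number at radius $\epsilon\|F\|_{Q,2}$ is at most $(A_0/\epsilon)^v$ for all finitely supported $Q$ and all $\epsilon\in(0,1]$, where $A_0\ge e$ and $v\ge1$. If $\sup_fPf^2\le\sigma^2\le PF^2$, then with probability at least $1-e^{-t}$,
$$\sup_f|P_mf-Pf|\lesssim\sigma\sqrt{\kappa/m}+U\kappa/m,\qquad\kappa=v\log(A_0\|F\|_{P,2}/\sigma)+t.$$

**(F3) Median of means.** Suppose $K$ independent variables each lie within $r$ of a target with probability at least $3/4$. By Hoeffding's inequality, their median does so with probability at least $1-e^{-K/8}$.

Fix a group and write $P=\mathcal D_S$. We may assume $n\ge1$. Given their number, the complete cases in any fixed part of the sample are i.i.d. from $P$.

For any $F\ge0$,
$$Q\big(F^2(\ell_g-\ell_{g'})^2\big)\le Q(F^2|g-g'|).$$
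Apply (F1) to the probability proportional to $F^2\,dQ$. It follows that $\{F\ell_g\}$ has covering number at most $(30/\epsilon^2)^d$ at radius $\epsilon\|F\|_{Q,2}$.

**The interval.** Let $U=\sqrt{Dn/(d+t)}$ and $F=\min\{\omega,U\}$. By (F2) with $\sigma=\|F\|_{P,2}\le\sqrt D$, the complete-case averages of $F\ell_g$ deviate uniformly by $O(\sqrt{D(d+t)/n})$. The clipping bias is at most $P(\omega-U)_+\le D/U$, which has the same order. So for a suitable $C_0$, with probability at least $1-e^{-t}$,
$$P\omega\ell_g\in I(g)\quad\text{for all }g.\tag{4}$$
Also $|P\omega\ell_g-\mathcal E(g)|\le\tau$, because $0\le\ell_g\le1$. Hence every point of $I(g)$ is within $\tau+2C_0\sqrt{D(d+t)/n}$ of $\mathcal E(g)$. This proves the first entry of (2), without using the scores.

**The correction.** Fix which half supplies the cover; we take a union bound over the two choices at the end. Condition on its number $m\ge1$ of complete cases, which determines $\eta$. Put
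$$k'=d\log(e/\eta)+t,\qquad\sigma^2=C_2(\eta D+B^2k'/m),$$
with $C_2>4$ chosen below. Following the localization device of [16], let
$$\mathcal G=\{f=\lambda\omega(\ell_g-\ell_{g'}):\ \lambda\in[0,1],\ g,g'\in\mathcal H,\ Pf^2\le\sigma^2\},\qquad\mathcal F=\mathcal G\cup\{f^2/B:f\in\mathcal G\}.$$

The class $\mathcal F$ has envelope $\omega\le B$, and its second moments are at most $\sigma_0^2=\min\{\sigma^2,P\omega^2\}$. The map $u\mapsto u^2/B$ is $2$-Lipschitz on $[-B,B]$. Discretizing $\lambda$, $g$ and $g'$ therefore verifies the covering condition of (F2) with $v=5d$ and a universal $A_0$. Since $\|\omega\|_{P,2}/\sigma_0\le\eta^{-1/2}$, with probability at least $1-e^{-t}$,
$$\sup_{f\in\mathcal F}|P_mf-Pf|\le r:=C_1\big(\sigma\sqrt{k'/m}+Bk'/m\big).\tag{5}$$
Here $C_1$ does not depend on $C_2$. We have $Br\le C_1(C_2^{-1/2}+C_2^{-1})\sigma^2$, so we can fix $C_2$ such that $Br\le\sigma^2/2$.

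By Bernstein's inequality, $P_m\omega^2\le2D+B^2t/m$ with probability at least $1-e^{-t}$. On this event, each residual $f_g=\omega(\ell_g-\ell_{\bar g})$ satisfies
$$P_mf_g^2\le\eta P_m\omega^2<\sigma^2/2.$$
Suppose $Pf_g^2>\sigma^2$. Then some $f=\lambda f_g\in\mathcal G$ has $Pf^2=\sigma^2$. Applying (5) to $f^2/B$ gives
$$P_mf_g^2\ge P_mf^2\ge\sigma^2-Br\ge\sigma^2/2,$$
a contradiction. Thus every $f_g$ lies in $\mathcal G$. Using $\eta D/m\le V/N+B^2d/m^2$ and $d\le k'$, we obtain
$$\sup_g|P_mf_g-Pf_g|\le r\lesssim\sqrt{Vk'/N}+Bk'/m.\tag{6}$$

**The scores.** By (F1), $|G|\le(30/\eta)^d$, so $K\lesssim k'$. The other half has at least $N/3$ cases and is independent of $G$. Suppose it has at least $K$ cases, so that each block has at least $N/(6K)$. Chebyshev's inequality, (F3) and a union bound over $G$ show that, with probability at least $1-e^{-t}$,
$$\max_{g\in G}|\hat\mu(g)-\mathcal E(g)|\le b+C\sqrt{Vk'/N}.\tag{7}$$

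**Conclusion.** Outside an event of probability $7e^{-t}$, (4) holds and the three events above hold for both choices of half. For the half actually chosen, $n/2\le m\le n$, so $k'\le2k$.

If the other half has fewer than $K$ cases, then $Bk/n\ge k/N\ge c$, and the bound is trivial because the error is at most $1$. Otherwise, note that $Pf_g$ is within $2\tau$ of $\mathcal E(g)-\mathcal E(\bar g)$. By (6) and (7),
$$|\hat\mu(\bar g)+P_mf_g-\mathcal E(g)|\le2\tau+b+C\sqrt{Vk/N}+CBk/n.$$

Projection onto $I(g)$ leaves an error no larger than the maximum of this quantity and $\operatorname{dist}(\mathcal E(g),I(g))\le\tau$. Projection onto $[0,1]$ does not increase the error. Finally, $|\tilde\Delta-\Delta_T|\le\sum_a|\tilde{\mathcal E}_a-\mathcal E_a|$, and the total failure probability is at most $14e^{-t}=\delta$. ∎

## Appendix B. Proof of Theorem 2

For $\delta\le1/16$ we have $e^{-t/4}\ge4\delta$. We begin with a form of the methods of Le Cam and Fano. Write $\operatorname{Ham}$ for Hamming distance.

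**Lemma 1.** *Let $M\ge2$, $0<\beta\le2$ and $\delta\le1/16$. For $w\in[M]^d$ and $\epsilon\in(0,1/4]$, let $P_{w,\epsilon}$ be the law of one observation and $\Delta_{w,\epsilon}$ a function on $\mathcal H$. Suppose that, for some law $Q$ and some $\zeta>0$,*
$$\|\Delta_{w,\epsilon}-\Delta_{w',\epsilon}\|_\infty\ge\zeta\epsilon\operatorname{Ham}(w,w')/d,\qquad\chi^2(P_{w,\epsilon}\|Q)\le\beta\epsilon^2.$$
*Then for any estimator based on $N$ observations there is a pair $(w,\epsilon)$ under which, with probability at least $\delta$, its uniform error is at least*
$$c\zeta\min\Big\{1,\sqrt{(d\log M+t)/(N\beta)}\Big\}.$$

*Proof.* Take $w,w'$ differing in every coordinate. The squared Hellinger distance of each law to $Q$ is at most $\beta\epsilon^2$. So their affinity is at least $1-2\beta\epsilon^2\ge e^{-4\beta\epsilon^2}$. By Le Cam's inequality, under one of them the error is at least $\zeta\epsilon/2$ with probability at least $\frac14e^{-8N\beta\epsilon^2}$. This probability is at least $\delta$ for $\epsilon^2=\min\{1/16,\,t/(32N\beta)\}$. The lemma follows if $d\log M<32$.

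Otherwise, also consider $\epsilon^2=\min\{1/16,\,d\log M/(32N\beta)\}$, with $w$ uniform. An error below $\zeta\epsilon/8$ locates $w$ within Hamming distance $d/4$. By Markov's inequality applied to $M^{\mathrm{Bin}(d,1/M)}$, a ball of that radius has probability at most
$$M^{-3d/4}(2-1/M)^d\le M^{-d/8}.$$
The mutual information between $w$ and the data is at most $N\beta\epsilon^2$. Fano's inequality [17] bounds the probability of locating $w$ by
$$\frac{N\beta\epsilon^2+\log2}{(d/8)\log M}<\frac12.$$
Take the larger of the two lower bounds. ∎

**The model.** If $B=D=1$, put $B'=\theta=1$. Otherwise put
$$B'=\min\Big\{B,\ \max\big\{D,\sqrt{Dn/(d+t)}\big\}\Big\},\qquad\theta=\frac{D}{2B'}\le\frac12.$$
In both cases $D/2\le\theta B'\le D$. Define
$$\pi'=\pi/B',\qquad\gamma=\max\{\theta/V,\pi'\},\qquad r=\gamma/\pi'\ge1,\qquad m=N\theta\pi'.$$

A case is described by $U\in\{0,1\}$, $i\in[d]$ and $v\in\{0,\dots,M\}$. Its features are $U$, $i$, and the bits $x_\sigma=\sigma_v$, indexed by $\sigma\in\{\pm1\}^{\{0,\dots,M\}}$. A similar random-sign encoding is used in local privacy [18]. The label is $y=0$.

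The class $\mathcal H$ consists of the classifiers $g_w=\mathbf 1\{U=1,\ v=w_i\}$ for $w\in[M]^d$. Two distinct points with the same $i$ cannot both be labelled $1$, so the VC dimension is at most $d$. Group $1$ has a fixed law with $v=0$, so $\Delta_T=\mathcal E_0$. In group $0$, $U=1$ with probability $\theta$, and $U=0$ forces $(i,v)=(1,0)$.

The variables $U$ and $y$ are always observed. When $U=1$, there are three possibilities.

- With probability $\pi'$, the case is complete.
- With probability $\gamma-\pi'$, it is *partial*: it shows $i$ and one uniformly chosen bit $x_\sigma$.
- Otherwise it shows nothing more.

When $U=0$, the case is complete with probability $(\pi-\theta\pi')/(1-\theta)\in[\pi,2\pi]$, and otherwise shows nothing more. This mechanism is MAR, and it is MCAR when $\theta=1$.

The overall probability of completeness is $\pi$. The true weight is $B'$ when $U=1$ and at most $1$ when $U=0$. Its second moment is $\mathbb E_T\omega\le\theta B'+1-\theta\le D$.

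Let the score of $g_w$ be $g_w/\gamma$ on complete cases, $\sigma_{w_i}x_\sigma/\gamma$ on partial cases, and $0$ otherwise. The average of $\sigma_{w_i}\sigma_v$ over $\sigma$ is $\mathbf 1\{v=w_i\}$, so the score is unbiased. Its second moment is at most $\theta/\gamma\le V$. This proves (i) for any $M$ and any law of $(i,v)$ given $U=1$. We now give two choices of $M$ and of the family of such laws.

**First bound.** Take $M=\lfloor r\rfloor+1$. Given $U=1$, let $i$ be uniform. Let $v=w_i$ with probability $\epsilon$, and let $v$ be uniform on $[M]$ otherwise. Let $Q$ be the observed law for $\epsilon=0$. Evaluating at $g_w$ gives the separation condition of Lemma 1 with $\zeta=\theta$.

A complete case with $U=1$ has $\chi^2$ divergence $\epsilon^2(M-1)$ from $Q$. For a partial case, put $\bar\sigma=M^{-1}\sum_{v\ge1}\sigma_v$. Given $i$ and $\sigma$, the revealed bit has divergence
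$$\epsilon^2\frac{(\sigma_{w_i}-\bar\sigma)^2}{1-\bar\sigma^2},$$
read as $0$ if $|\bar\sigma|=1$. Its mean over $\sigma$ does not depend on $w_i$, by symmetry. Its mean over $w_i\in[M]$ is at most $\epsilon^2$. So we may take $\beta=\theta(\pi'r+\gamma)=2\theta\gamma$. Since $N\theta\gamma=mr$, Lemma 1 gives the lower bound
$$c\theta\min\Big\{1,\sqrt{(d\operatorname{Log}r+t)/(mr)}\Big\}.\tag{8}$$

**Second bound.** Take $d'\le d$ blocks with $J$ slots each, and a mass $\mu\le1/(d'J)$. Fix an array $w\in[M]^{d'\times J}$. Given $U=1$, a case comes from slot $(i,j)$ with probability $\mu$, and it then has $(i,v)=(i,w_{ij})$. The remaining mass goes to $(1,0)$. Call a slot *hidden* if no complete case comes from it. Let $X$ count the blocks that contain a hidden slot.

Draw the entries of $w$ independently and uniformly, independently of the slots and patterns of the $N$ cases. Call $v,v'\in[M]$ equivalent if $\sigma_v=\sigma_{v'}$ for every $\sigma$ used in a partial case. There are at most $2^N$ classes. Form $w'$ by redrawing each hidden entry uniformly within its class.

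The arrays $w$ and $w'$ produce the same data. Given the slots and patterns, both arrays are uniform. So the pairs $(w,\text{data})$ and $(w',\text{data})$ have the same law.

Entries in different slots coincide with probability $1/M$. A redrawn entry equals its old value with probability at most $2^N/M$. With probability $1-o(1)$ as $M\to\infty$, none of these coincidences occurs. In that event, take the classifier that selects a hidden entry of $w$ in each block that has one, and $w_{i1}$ in each other block. Its risks under $w$ and $w'$ differ by $\theta\mu X$. Hence, for any $x>0$, every estimator has, under some $w$, error at least $\theta\mu x/2$ with probability at least
$$\tfrac12\Pr(X\ge x)-o(1).$$
The $o(1)$ does not depend on the estimator. We fix $M$ large and make two choices of the parameters.

First let $d'=J=1$ and $\mu=\min\{1/2,t/(8m)\}$. Then
$$\Pr(X\ge1)=(1-\theta\pi'\mu)^N\ge e^{-2m\mu}\ge4\delta.$$
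So the error is at least $\theta\mu/2$ with probability at least $\delta$.

Next let $d'=d$, let $J\ge2$ be the least integer with $J\log J\ge2m/d$, and put $\mu=1/(dJ)$. The number $Y$ of hidden slots in a block satisfies $\mathbb EY\ge Je^{-2m/(dJ)}\ge1$. It also satisfies $\mathbb EY(Y-1)\le(\mathbb EY)^2$, because $1-2u\le(1-u)^2$. The second moment method gives $\Pr(Y>0)\ge1/2$. Thus $\mathbb EX\ge d/2$, and so $\Pr(X\ge d/4)\ge1/3$. The error is therefore at least $\theta/(8J)$ with probability at least $\delta$.

Since $1/J\gtrsim\min\{1,(d/m)\operatorname{Log}(m/d)\}$, the better of the two choices gives the lower bound
$$c\theta\min\big\{1,\ (d\operatorname{Log}(m/d)+t)/m\big\}.\tag{9}$$

**Conclusion.** Note that $Dn/(2B'^2)\le m\le Dn/B'^2$.

Suppose $\sqrt{Dn/(d+t)}\le B$. Then $m\le d+t$, so (9) is of order
$$\theta\gtrsim D/B'=\min\{1,\sqrt{D(d+t)/n}\},$$
which proves (3).

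Otherwise $B'=B$ and $m>(d+t)/2$. Since $\operatorname{Log}u\le\max\{1,u\}$, the second entries of the minima in (8) and (9) are bounded by constants, so the truncation at $1$ can be dropped. As $\theta/m=B/n$, the bound (9) is $\gtrsim Bk/n$. The bound (8) is
$$\gtrsim\sqrt{\theta(d\operatorname{Log}r+t)/(N\gamma)}.$$
If $\gamma=\theta/V$, then $r\ge DN/(2Vn)$, and this is $\gtrsim\sqrt{Vk/N}$. If $\gamma=\pi'$, it is $\gtrsim\sqrt{D(d+t)/n}$. In either case, the construction with the larger bound gives (3). ∎

## Appendix C. Proofs for Decision Trees

Put $\rho=1/q-1=2^\alpha-1$. The exponent $\alpha$ comes from the following inequality.

**Lemma 2.** *If $L_1\ge L_2>0$ and $L=L_1+L_2$, there is $\nu\in[0,1]$ such that*
$$L_1^\alpha\big(1+\rho(1-\nu)^2\big)\le L^\alpha,\qquad L_2^\alpha+\rho\big(L_2^{\alpha/2}+\nu L_1^{\alpha/2}\big)^2\le L^\alpha.\tag{10}$$

*Proof.* The case $\alpha=0$ is trivial. Otherwise scale so that $L_2=u\le1/2$ and $L_1=1-u$. Write $L_i^{\alpha/2}=\cos\phi_i$ with $\phi_i\in(0,\pi/2)$. Since $L_1\ge1/2$, we have $\tan^2\phi_1\le\rho$. So $\nu=1-\rho^{-1/2}\tan\phi_1$ lies in $[0,1]$, and it makes the first inequality an equality.

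The second inequality becomes $\sqrt\rho(\cos\phi_1+\cos\phi_2)\le\sin\phi_1+\sin\phi_2$, that is,
$$\tan\frac{\phi_1+\phi_2}2\ge\sqrt\rho.$$
Equality holds at $u=1/2$. It suffices to show that $\phi_1+\phi_2$ is nonincreasing in $u$ on $(0,1/2]$.

With $\psi(u)=u^{2-\alpha}-u^2$, its derivative is $\frac\alpha2[\psi(1-u)^{-1/2}-\psi(u)^{-1/2}]$. Now
$$\psi(1-u)-\psi(u)=(1-u)^{2-\alpha}-u^{2-\alpha}-(1-2u)$$
vanishes at $0$ and at $1/2$. Its second derivative is $(2-\alpha)(1-\alpha)[(1-u)^{-\alpha}-u^{-\alpha}]\le0$. It is therefore nonnegative on $[0,1/2]$, as required. ∎

### Proof of Proposition 1

For a node $v$, let $L_v$ be the number of leaves below it. At each internal node, call a child with the most leaves *heavy* and the other *light*. Mark the heavy edge with the number $\nu$ from Lemma 2, and the light edge with $0$.

For a node $v$ and a coordinate $j$, consider the edges on the path to $v$ that come from splits on $j$. Let $I_{v,j}$ be the set of values of $z_j$ consistent with them, and let $\lambda_{v,j}$ be their smallest mark. If there are no such edges, $I_{v,j}$ is the whole range and $\lambda_{v,j}=1$.

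Let $r_j$ indicate that $z_j$ is observed, and put $\xi_j=r_j/q_j-1$. Given $z$, the $\xi_j$ are independent and centered, with variances $\rho_j\le\rho$. Define
$$\varphi_{v,j}=\lambda_{v,j}+\frac{r_j}{q_j}\big(\mathbf 1\{z_j\in I_{v,j}\}-\lambda_{v,j}\big),\qquad h_v=\prod_j\varphi_{v,j},\qquad G_v=\sum_{\text{leaves }\ell\text{ below }v}f_\ell h_\ell,$$
where $f_\ell$ is the value at leaf $\ell$. For a single conjunction, with $\lambda=1$, this product is the estimator of [11].

Each $h_v$ is computable from the observed case, and $\mathbb E[h_v\mid z]=\mathbf 1\{z\text{ reaches }v\}$. Thus $h=G_{\rm root}$ is unbiased.

Fix $z$, and let $\|\cdot\|$ be the $L^2$ norm over the missingness. Since $h_{\rm root}=1$, it suffices to prove by induction that
$$\|G_v\|^2\le L_v^\alpha\|h_v\|^2.$$
This is clear at a leaf. Let $v$ split on $j$, with heavy child $1$ and light child $2$. Write
$$\lambda=\lambda_{v,j},\qquad\lambda'=\lambda_{1,j}=\min\{\lambda,\nu\},\qquad W=\prod_{i\ne j}\|\varphi_{v,i}\|.$$
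The factors in $W$ are shared by $v$ and both children. Every leaf $\ell$ below child $2$ has $j$-th factor $(1+\xi_j)\mathbf 1\{z_j\in I_{\ell,j}\}$. In particular, $G_2=0$ unless $z_j\in I_{2,j}$. There are three cases.

*Case 1: $z_j\notin I_{v,j}$.* Then
$$\|G_v\|^2\le L_1^\alpha W^2\rho_j\lambda'^2\le L_v^\alpha W^2\rho_j\lambda^2=L_v^\alpha\|h_v\|^2.$$

In the other two cases, $\|h_v\|^2=W^2(1+\rho_j(1-\lambda)^2)\ge W^2$.

*Case 2: $z_j\in I_{1,j}$.* Then $\|G_v\|^2\le L_1^\alpha W^2(1+\rho_j(1-\lambda')^2)$. If $\lambda'=\lambda$, this equals $L_1^\alpha\|h_v\|^2$. If $\lambda'=\nu$, it is at most $L_v^\alpha W^2$ by the first inequality in (10).

*Case 3: $z_j\in I_{2,j}$.* Every leaf $\ell$ below child $1$ has $j$-th factor $-\lambda_{\ell,j}\xi_j$. So $G_1=\xi_jA_1$ and $G_2=(1+\xi_j)A_2$, with $A_1$ and $A_2$ independent of $\xi_j$. The induction hypothesis gives
$$\sqrt{\rho_j}\,\|A_1\|\le\sqrt{\rho_j}\,\nu L_1^{\alpha/2}W,\qquad\|A_2\|\le L_2^{\alpha/2}W.$$
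By the second inequality in (10),
$$\|G_v\|^2=\|A_2\|^2+\rho_j\|A_1+A_2\|^2\le L_v^\alpha W^2.$$
This completes the induction. ∎

### Proof of Theorem 3(a)

Fix a group with $N$ cases. For $g\in\mathcal T$, the loss $\ell_g$ is computed by a tree with at most $2L$ leaves. That tree involves a set $J_g$ of at most $L$ coordinates, including $y$. Proposition 1 gives an unbiased score that depends only on these coordinates under (U), and has variance at most $2L^\alpha$.

Listing the nodes in preorder shows that $|\mathcal T|\le(s+2)^{2L}$. Put
$$u=2L\log(s+2)+t,\qquad K=\lceil192(L\log3+u)\rceil.$$
We may assume $K\le N/3$, since otherwise the bound is trivial. We estimate $\mathcal E(g)$ by the median of $K$ block means of the score on the second half of the sample.

Under (K), Chebyshev's inequality shows that each block mean is within $C\sqrt{L^\alpha K/N}$ of $\mathcal E(g)$ with probability at least $7/8$.

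Under (U), let $\bar q_j$ be the frequency with which coordinate $j$ is observed in the first half, which has $N'\ge N/3$ cases. Build the scores with $\hat q_j=\max\{q,\bar q_j\}$. Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Then $\mathrm{kl}(\hat q_j,q_j)\le\mathrm{kl}(\bar q_j,q_j)$.

The variables $X_j=N'\,\mathrm{kl}(\bar q_j,q_j)$ are independent. Chernoff's bound gives $\Pr(X_j>x)\le2e^{-x}$, so $\mathbb Ee^{X_j/2}\le3$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$\sum_{j\in J_g}\mathrm{kl}(\hat q_j,q_j)\le\frac{6(L\log3+u)}N\quad\text{for all }g\in\mathcal T.$$

Condition on such a first half, and consider one block restricted to $J_g$. It has at most $N/K$ cases. So its law under the probabilities $\hat q_j$ has divergence at most $1/32$ from its true law. By Pinsker's inequality, the total variation distance is at most $1/8$. The Chebyshev bound holds with probability at least $7/8$ under the former law, and hence with probability at least $3/4$ under the true law.

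In both settings, (F3) and a union bound over $\mathcal T$ give uniform error $C\sqrt{L^\alpha K/N}$, except with probability $2e^{-t}$. Since $K\lesssim L\log s+t$, combining the two groups proves (a). ∎

### Proof of Theorem 3(b)

We combine the shattering of sparse conjunctions [19] with a parity that hides the signal from incomplete cases. A related hiding device appears in [10]. Set
$$\kappa=\lfloor\log_2(L/2)\rfloor,\qquad b=\lfloor L/2\rfloor,\qquad r=\lfloor\log_2(p/L)\rfloor,\qquad d=br\gtrsim L\log p.$$
Use $\kappa$ features as parity bits, and $b2^r$ features $x_{i,T}$, indexed by $i\in[b]$ and $T\subset[r]$. This takes at most $p$ features. The others are constant, and $y=0$.

In group $0$, draw $(i,u)$ uniformly from $[b]\times[r]$. Set $x_{i,T}=\mathbf 1\{u\in T\}$, and $x_{i',T}=1$ for $i'\ne i$. For $w\in\{\pm1\}^{[b]\times[r]}$, let the parity bits have odd sum with probability $(1+\epsilon w_{iu})/2$, and be uniform given their parity. Group $1$ is a fixed point with even parity.

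For $S\subset[b]\times[r]$ with sections $S_1,\dots,S_b$, define
$$g_S=\mathbf 1\{\text{odd parity}\}\prod_{i'=1}^bx_{i',S_{i'}}.$$
This is a tree with $b+2^\kappa\le L$ leaves. The product equals $\mathbf 1\{(i,u)\in S\}$, so
$$\Delta_T(g_S)=\frac1{2d}\sum_{(i,u)\in S}(1+\epsilon w_{iu}).$$
Taking $S$ to be the larger of $\{w>w'\}$ and $\{w<w'\}$ gives the separation condition of Lemma 1 with $M=2$ and $\zeta=1/2$.

Let $Q$ be the observed law for $\epsilon=0$. Given any pattern that omits a parity bit, the observed case has the same law as under $Q$. Given any other pattern, its $\chi^2$ divergence from $Q$ is at most $\epsilon^2$, by data processing. Hence Lemma 1 applies with
$$\beta=q^\kappa\le4L^{-\alpha}.$$
If incomplete cases are discarded, it applies with $\beta=q^p$. This proves both claims. ∎
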